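# Separating Influence from Common Exposure in Opinion Formation over Social Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—An agent whose opinions are later repeated by others may be influencing them, or may only be reading the same news earlier. Existing methods for discovering influencers in adaptive social learning rule out the second explanation by assumption. We show that the public beliefs themselves separate the two. Observations may be arbitrarily dependent across agents and time, apart from one private signal per agent, which may be arbitrarily weak. If log-likelihood ratios are bounded and the combination matrix is invertible, the law of the beliefs determines that matrix, the step-size, the true state and every agent's influence. For almost all weights on a strongly connected graph with self-loops, one private signal in the whole network suffices. Under a mixing condition, we construct a root-$T$ consistent estimator. When self-weights exceed one half by a fixed margin, order $\log N$ rounds are necessary and sufficient to learn all weights among $N$ agents to fixed accuracy. Counterexamples show that none of the identifying assumptions can simply be dropped, and that no method based on means and covariances can solve the problem.

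**Index Terms**—Social learning, social influence, confounding, identifiability, inverse modeling, graph learning.

## I. Introduction and Related Work

In non-Bayesian social learning, agents combine outside observations with the opinions of their neighbors in order to choose among hypotheses [2], [3]. Adaptive social learning (ASL) discounts old evidence, so that beliefs keep responding to new data [4]. The resulting fluctuations carry information about the network.

Shumovskaia, Kayaalp, Cemri and Sayed [1] use this information to discover influencers. They measure an agent's influence by the product of its centrality and its informativeness. They estimate both by regressing public log-beliefs on their previous values, and they apply the method to Twitter. Their analysis assumes that the vector of all agents' observations is independent over time. So do the earlier work [5] and the causal analysis [6], which allows correlation between agents within a round.

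This assumption excludes the main rival to an explanation by influence. If one user reads a story on Monday and another reads it on Tuesday, the second appears to follow the first. Linked users tend to share sources, and the observer does not see those sources. The question is therefore whether influence can be recovered when the pattern of common exposure is unknown and unrestricted. We prove that it can.

1. **Identification** (Theorem 1). The network is determined for *every* pattern of exposure. No stationarity, mixing or genericity of the exposure is required.
2. **Estimation** (Theorems 2 and 3). For self-weights above one half, the number of rounds needed is logarithmic in the network size, uniformly over exposures with a given mixing bound. Each fixed network can be estimated at the parametric rate.
3. **Limits** (Theorem 4). Removing an identifying assumption can make the top influencer ambiguous. So can restricting the observer to first and second moments, which are all that least squares uses.

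The difficulty of separating social effects from correlated causes is well known from Manski [7] and from Shalizi and Thomas [8]. Our result does not contradict theirs, because it uses the structure of ASL. Known remedies model the formation of ties [9], require negative-control variables [10], or test whether static latent traits can explain the data [11].

Identification through non-Gaussianity goes back to Reiersøl [12]. With hidden confounders, it generally leaves finitely many explanations [13]. Tramontano, Drton and Etesami [14] allow general confounding and characterize generic identifiability in terms of a known acyclic mixed graph. The closest time-series result is by Geiger et al. [15]. They identify a vector autoregression when the hidden process is part of a joint first-order autoregression with independent non-Gaussian noise, has no more components than the observed process, and satisfies rank conditions. They allow unbounded noise and feedback to the hidden process, which we do not. We need no model for the hidden process and no bound on its dimension.

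Our proof combines two familiar facts. The moment generating function of a sum inherits the complex zeros of each independent summand [16]. Bayesian updating imposes martingale identities, which have been used to test belief streams for rationality [17]. The new step is that, under wrong weights, a private signal echoes through the residuals forever. The martingale identity turns these echoes into infinitely many zeros of one entire function in a bounded set, which is impossible.

Section II gives the model. Sections III and IV construct estimators of the graph and the influences. Section V states the guarantees and Section VI their limits. Proofs are in the appendices.

## II. Social Learning Model

There are $N\ge2$ agents and a finite set $\Theta$ of hypotheses containing the true state $\theta^\star$. Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$. The matrix $A=[a_{\ell k}]$ is left-stochastic, and $a_k$ denotes its $k$th column. Whenever influences are discussed, $A$ is primitive with Perron probability vector $u$. All expectations are taken under the true state.

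At time $i\in\mathbb Z$, agent $k$ observes $\zeta_{k,i}$. Its likelihood $L_{k,i}(\cdot|\theta)$ is the conditional density of $\zeta_{k,i}$ under $\theta$, given *its own* earlier observations. If its own stream is i.i.d., this is the fixed likelihood $L_k$ of [1]. The agent need not know how its observations relate to anyone else's. With step-size $\delta\in(0,1)$ and $\rho=1-\delta$, the public and private beliefs obey

$$\psi_{k,i}(\theta)\propto L_{k,i}^{\delta}(\zeta_{k,i}|\theta)\,\mu_{k,i-1}^{\rho}(\theta),\qquad \mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}^{a_{\ell k}}(\theta).\tag{1}$$

**Assumption 1 (Bounded likelihoods).** All log-likelihood ratios are bounded in absolute value by $b$. For each $\theta\ne\theta^\star$, some agent at some time has a log-likelihood ratio between $\theta$ and $\theta^\star$ that is not almost surely zero.

Define the *evidence* and the scaled log-belief by

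$$x_{k,i}(\theta)=\log\frac{L_{k,i}(\zeta_{k,i}|\theta)}{L_{k,i}(\zeta_{k,i}|\theta^\star)},\qquad y_{k,i}(\theta)=\frac1\delta\log\frac{\psi_{k,i}(\theta)}{\psi_{k,i}(\theta^\star)}.$$

We stack these over agents and omit $\theta$ when it is fixed. Then (1) becomes a linear recursion, and we work with its bounded solution:

$$y_i=\rho A^{\mathsf T}y_{i-1}+x_i=\sum_{t\ge0}\rho^t(A^{\mathsf T})^tx_{i-t},\qquad\|y_i\|_\infty\le b/\delta.\tag{2}$$

A start from uniform beliefs corresponds to zero evidence before the starting time.

Since likelihoods integrate to one and share their support,

$$\mathbb E\big[e^{x_{k,i}}\,\big|\,\zeta_{k,j},\ j<i\big]=1.\tag{3}$$

Call a bounded real random sequence $(r_i)_{i\ge1}$ *calibrated* if

$$\mathbb E\,e^{sr_i+r_{i+1}+\dots+r_{i+n}}=\mathbb E\,e^{sr_i}\qquad\text{for all }i,n\ge1,\ s\in\mathbb C.\tag{4}$$

Repeated use of (3) shows that each agent's evidence is calibrated. This says nothing about dependence between agents.

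Some further assumption is unavoidable. If all agents always receive the same evidence, then (2) does not depend on $A$.

**Assumption 2 (Private signals).** There is a nonempty set $\mathcal P$ of agents such that, for each $\ell\in\mathcal P$,
$$x_{\ell,0}=\xi_\ell+x^\circ_\ell$$
as vectors indexed by $\theta$, with $\xi_\ell(\theta^\star)=0$. The vector $\xi_\ell$ is non-constant. It is independent of the family formed by $x^\circ_\ell$ and all $x_{k,i}$ with $(k,i)\ne(\ell,0)$.

This holds if one informative piece of one observation of agent $\ell$ is, given the state, independent of everything else that is observed. In particular, outside sources do not react to that piece. All remaining observations may be shared, delayed or distorted in any way, and their law may depend on the graph.

**Assumption 3 (Nondegenerate weights).** The matrix $A$ is invertible, and the vectors $(A^{\mathsf T})^te_\ell$, for $\ell\in\mathcal P$ and $0\le t<N$, span $\mathbb R^N$.

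Here $e_\ell$ is a standard basis vector. If every agent has a private signal, the assumption asks only that $A$ be invertible.

**Lemma 1 (One private signal is generically enough).** *Fix a strongly connected graph with all self-loops and any nonempty $\mathcal P$. Assumption 3 holds for Lebesgue-almost every left-stochastic matrix supported on this graph.*

*Proof.* See Appendix A. ∎

## III. Inverse Learning Under Common Exposure

### A. Problem Statement

The observer sees only public beliefs. For agent $k$ and a candidate $w\in\mathbb R^N$ for $\rho a_k$, define the residual

$$r_i(w)=y_{k,i}-w^{\mathsf T}y_{i-1}=x_{k,i}+c^{\mathsf T}y_{i-1},\qquad c=\rho a_k-w.\tag{5}$$

Least squares chooses $w$ to make the residual uncorrelated with $y_{i-1}$. Under delayed exposure, the true evidence need not have that property. We instead ask that the residual be calibrated.

By (2) and (5), for $\ell\in\mathcal P$ and $t\ge0$,

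$$r_{t+1}(w)=\rho^t[A^tc]_\ell\,\xi_\ell+r^\circ_{t+1},\tag{6}$$

where the whole sequence $r^\circ$ is independent of $\xi_\ell$. The first term is the echo of the private signal. It vanishes when $w$ is correct.

Identification concerns the law of the beliefs and needs only Assumptions 1–3. Estimation from one trajectory also needs time averages to converge. Let $\mathcal F_i$ be generated by all evidence up to time $i$, and put

$$\phi(n)=\sup_Z\big\|\mathbb E[Z|\mathcal F_0]-\mathbb EZ\big\|_\infty,$$

where $Z$ ranges over functions of the evidence at times $n,n+1,\dots$ with $|Z|\le1$.

**Assumption 4 (Conditions for estimation).** The evidence is stationary, and $1+\sum_{n\ge1}\phi(n)\le\tau<\infty$. Every agent belongs to $\mathcal P$. For one fixed $\theta$, $\operatorname{Var}\xi_\ell(\theta)\ge v>0$ for all $\ell$.

The mixing condition covers every exposure pattern with a finite range of dependence. For estimation we use this fixed $\theta$ and take $b,v,\delta,\theta^\star$ as known. In a strongly connected network, $\theta^\star$ is the unique maximizer of any agent's expected log-belief.

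### B. Algorithm Development

For a probability vector $a$, the residual $r_i=r_i(\rho a)$ is bounded by $K=2b/\delta$. For $j,n\ge1$, let

$$h_{jn,i}(a)=\frac{e^{-K(n+1)}}{n+1}\,e^{r_i/j}\big(e^{r_{i+1}+\dots+r_{i+n}}-1\big).\tag{7}$$

On $[-K,K]^{n+1}$, this function of the residuals and each of its partial derivatives are bounded by $1/(n+1)$. We measure the failure of (4) by the risk and its empirical version,

$$Q_k(a)=\sum_{j,n\ge1}2^{-j-n}\big|\mathbb Eh_{jn,1}(a)\big|,\qquad \widehat Q_k(a)=\sum_{j,n=1}^{m}2^{-j-n}\Big|\frac1T\sum_{i=1}^Th_{jn,i}(a)\Big|.$$

Minimizing $\widehat Q_k$ gives a first estimate. To refine it, consider the entire functions

$$M_0(s)=\mathbb Ee^{sy_{\ell,0}},\qquad M_1(s)=\mathbb Ee^{sy_{\ell,0}+y_{k,1}}.$$

The signal $\xi_\ell$ enters $y_{\ell,0}$ with coefficient one and $y_{k,1}$ with coefficient $\rho a_{\ell k}$. By independence,

$$\mathbb Ee^{z\xi_\ell}=0\quad\Longrightarrow\quad M_0(z)=M_1(z-\rho a_{\ell k})=0.\tag{8}$$

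Thus $\rho a_{\ell k}$ is a difference of two zeros. Shared news produces other zeros, and the first estimate tells us which difference to keep.

**Algorithm 1: Calibrated graph learning**

*Data:* $y_0,\dots,y_{T+m}$, where $m=\lceil(T/\log N)^{1/5}\rceil$.

1. For each $k$, choose $\widehat a_k$ to minimize $\widehat Q_k$ over the set $\mathcal G_m$ of probability vectors whose entries are multiples of $1/m$.
2. For each $(\ell,k)$:
   - Form the time averages $\widehat M_0,\widehat M_1$ over $T$ rounds, and find their zeros of modulus at most $R=4b/v+2$.
   - Replace each such zero by the mean, with multiplicity, of all zeros of the same function within distance $1/\log T$ of it.
   - Among the numbers $\operatorname{Re}(s_0-s_1)/\rho$, with $s_0$ and $s_1$ such means for $\widehat M_0$ and $\widehat M_1$, keep the one nearest to $\widehat a_{\ell k}$. If there is none, keep $\widehat a_{\ell k}$.
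3. Take the Euclidean projection of each resulting column onto the probability simplex.

*Result:* the first estimate $\widehat A$ from step 1 and the refined estimate $\widetilde A$ from step 3.

## IV. Global Influence Identification

Let $D_k(\theta)=-\mathbb Ex_{k,0}(\theta)$. For an i.i.d. stream this equals $D_{\rm KL}(L_k(\theta^\star)\|L_k(\theta))$. The influence introduced in [1] is

$$I_k=u_k\sum_{\theta}D_k(\theta).$$

Given a left-stochastic estimate $\bar A$, let $\bar u$ be any probability vector fixed by $\bar A$. Let $\bar D_k(\theta)$ be minus the time average of $r_i(\rho\bar a_k)$ for hypothesis $\theta$, and set $\bar I_k=\bar u_k\sum_\theta\bar D_k(\theta)$.

Write $\varepsilon_A=\max_k\|\bar a_k-a_k\|_1$. Let $\varepsilon_x$ be the largest deviation, over $k$ and $\theta$, of the time average of $x_{k,i}(\theta)$ from its mean. Let $t_A$ be the least $t\ge1$ for which $A^t$ contracts zero-sum vectors by a factor of at most $1/2$ in $\ell_1$.

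Since $\|\bar u-A\bar u\|_1\le\varepsilon_A$, we have $\|\bar u-u\|_1\le t_A\varepsilon_A+\frac12\|\bar u-u\|_1$. Also, (5) gives $|\bar D_k-D_k|\le\varepsilon_x+b\varepsilon_A/\delta$. Hence

$$\sum_k|\bar I_k-I_k|\le|\Theta|\big(\varepsilon_x+b(\delta^{-1}+2t_A)\,\varepsilon_A\big).\tag{9}$$

Under Assumption 4, Lemma 5 in Appendix D and a union bound give $\varepsilon_x=O_P(\sqrt{\log(N|\Theta|)/T})$. Guarantees for the weights therefore transfer to the influences.

## V. Theoretical Results

The first lemma is classical in substance. The second is the central step.

**Lemma 2 (A bounded signal has a zero).** *If $\xi$ takes values in an interval of length $2b$ and has variance at least $v>0$, then $\mathbb Ee^{z\xi}=0$ for some complex $z$ with $|z|\le4b/v$.*

**Lemma 3 (Calibration forbids infinite echoes).** *Let $r_i=g_i\xi+r_i^\circ$, $i\ge1$, be calibrated. Suppose that the $g_i$ are deterministic with $\sum_i|g_i|<\infty$, and that $\xi$ is bounded, non-constant and independent of the sequence $r^\circ$. Then only finitely many $g_i$ are nonzero.*

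*Proofs.* See Appendix B. ∎

**Theorem 1 (Identification under arbitrary exposure).** *Let Assumptions 1–3 hold.*

*(i) For each $k$, the only $w\in\mathbb R^N$ for which the residual (5) is calibrated for every $\theta$ is $w=\rho a_k$.*

*(ii) Suppose another ASL network on the same agents satisfies Assumption 1 and produces the same law of public beliefs. Then it has the same combination matrix, step-size, true state and law of evidence. In particular, it has the same influences.*

*Proof.* See Appendix C. ∎

The rival network need not satisfy Assumptions 2 or 3, and its exposure pattern may be chosen adversarially.

Part (i) also applies to an observed subnetwork, such as those used in [1]. If the subnetwork contains $k$ and everyone whom $k$ follows, its beliefs determine $a_k$. If it omits someone whom $k$ follows, no weights supported on it give calibrated residuals. The omission is thus visible in the law of the observed beliefs.

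The proof of Lemma 3 is unchanged if (4) holds only up to a positive factor depending on $i$ and $n$. Every bounded independent sequence has that property. Therefore, among models in which each agent's own evidence is independent over time, $A$ and $\delta$ are identified even when the agents' likelihoods are wrong.

We next show that identification is stable, with constants that do not depend on the network size.

**Lemma 4 (Uniform separation).** *Fix $b,\delta,v$, $\alpha>1/2$ and $\varepsilon>0$. There is $\eta>0$, depending only on these numbers, such that in every network satisfying Assumptions 1, 2 and 4 with $\min_ka_{kk}\ge\alpha$, every $k$ and every probability vector $a$ satisfy*
$$Q_k(a)\le\eta\quad\Longrightarrow\quad\|a-a_k\|_\infty\le\varepsilon.$$

**Theorem 2 (Logarithmic observation time).** *Fix $b,\delta,v,\tau$, $\alpha>1/2$ and $\varepsilon>0$. There is a constant $C$, depending only on these numbers, such that for every $N$, every network as in Lemma 4 and every $T\ge C\log N$,*
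$$\mathbb P\Big(\max_{\ell,k}|\widehat a_{\ell k}-a_{\ell k}|>\varepsilon\Big)\le\varepsilon.$$
*Conversely, suppose $v\le b^2/12$ and $\varepsilon<(1-\alpha)/2$. Any estimator based on $y_0,\dots,y_T$ with this guarantee requires*
$$T+1\ge\frac{\log((N-1)/2)}{\log(2/\delta)}.$$

*Proofs.* See Appendix D. ∎

Neither sparsity nor connectivity is assumed. If each column of $A$ has at most $d$ nonzero entries, the theorem gives $\varepsilon_A\le2d\varepsilon$ in (9).

The guarantee also tolerates measurement error. Perturbing each recorded $y_{k,i}$ by at most $\eta_0$, within $[-b/\delta,b/\delta]$, changes $\widehat Q_k$ by at most $2\eta_0$. The proof therefore goes through for a sufficiently small $\eta_0>0$ that does not depend on $N$.

**Theorem 3 (Parametric rate).** *Fix a network satisfying Assumptions 1–4, with $A$ primitive. As $T\to\infty$, the refined estimate and the influences computed from it satisfy*
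$$\|\widetilde A-A\|_{\rm F}=O_P(T^{-1/2}),\qquad\sum_k|\widetilde I_k-I_k|=O_P(T^{-1/2}).$$

*Proof.* See Appendix E. ∎

Theorem 3 needs no condition on self-weights. Its constants depend on the network and on the exposure.

## VI. Limits of Identification

Consider two hypotheses, three agents and the matrices

$$A=\begin{pmatrix}p&q&1/2\\ q&p&0\\ \omega&\omega&1/2\end{pmatrix},\qquad A'=\begin{pmatrix}p&q&0\\ q&p&1/2\\ \omega&\omega&1/2\end{pmatrix},$$

where $p\ge q>0$ and $p+q+\omega=1$. Agent 3 follows agent 1 in the first network and agent 2 in the second. Both determinants equal $(p-q)(1/2-\omega)$.

**Theorem 4 (What cannot be dropped).** *Let $\omega>0$ be small enough. In each case below there are stationary models on $A$ and $A'$ in which every agent has a private signal. The unique most influential agent is 1 in the first model and 2 in the second.*

*(a) Singular weights. With $p=q$, each agent's evidence is bounded, i.i.d. and satisfies (3), and the two belief processes coincide.*

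*(b) Unbounded evidence. With $p>q$, each agent's evidence is Gaussian, i.i.d. and satisfies (3), and the two belief processes coincide.*

*(c) No calibration. With $p>q$, the evidence is bounded, but agent 3 uses its marginal likelihood in place of its conditional one. The two belief processes coincide.*

*(d) Second moments only. With $p>q$, Assumptions 1–3 hold and each agent's evidence is i.i.d. The two log-belief processes have the same mean and the same covariances at every lag.*

*Proof.* See Appendix F. ∎

In (d), every agent runs exactly the update studied in [1]. The least-squares risk of [1] is the same in the two networks, as are the mean log-beliefs. Any ranking computed from these is wrong in at least one network, although Theorem 1 identifies both.

Construction (a) also gives identical beliefs when $\omega=0$, where all self-weights equal $1/2$. The threshold $\alpha>1/2$ in Theorem 2 is therefore sharp.

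## VII. Conclusions

In adaptive social learning with bounded likelihoods and nondegenerate weights, a small amount of private information separates influence from every pattern of common exposure. The influence measure of [1] can then be recovered without observing or modeling the agents' sources.

The estimation results are statistical guarantees, and we have not tested the algorithm on data. The constant in Theorem 2 comes from a compactness argument and may be very large, and step 1 searches up to $N^m$ candidates. An explicit dependence on the accuracy and a faster algorithm remain open.

## Appendix A: Proof of Lemma 1

Fix $\ell\in\mathcal P$. The function
$$\det A\cdot\det[e_\ell,A^{\mathsf T}e_\ell,\dots,(A^{\mathsf T})^{N-1}e_\ell]$$
is a polynomial on the affine space of matrices supported on the graph with unit column sums. It suffices to find one point where it is nonzero.

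Choose a spanning tree directed away from $\ell$. Give $\ell$ self-weight $w_\ell=1$. Give the other agents distinct self-weights $w_k\in(0,1)$, and let each place weight $1-w_k$ on its parent. The resulting matrix is triangular after reordering, with distinct nonzero eigenvalues $w_k$.

An eigenvector $f^{(k)}$ for $w_k$ is supported on the path from $\ell$ to $k$. Set $f^{(k)}_k=1$ and, for each $j$ on the path with parent $j'$, set
$$f^{(k)}_{j'}=\frac{1-w_j}{w_k-w_{j'}}\,f^{(k)}_j.$$
Thus $f^{(k)}_\ell\ne0$. If $c=\sum_k\gamma_kf^{(k)}$ satisfies $[A^tc]_\ell=\sum_k\gamma_kf^{(k)}_\ell w_k^t=0$ for $0\le t<N$, the Vandermonde determinant gives $c=0$. Both factors of the polynomial are therefore nonzero. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* Adding a constant to $\xi$ does not move the zeros of $\chi(s)=\mathbb Ee^{s\xi}$, so assume $|\xi|\le b$. If the claim fails, $\chi$ has no zero in a closed disc of some radius $R_0>4b/v$. On that disc $f=\log\chi$ is analytic, with $f(0)=0$ and $\operatorname{Re}f\le bR_0$.

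Carathéodory's inequality states that an analytic $f$ with $f(0)=0$ and $\operatorname{Re}f\le U$ on such a disc has $n$th Taylor coefficient at most $2U/R_0^n$ in modulus. The second coefficient is $\operatorname{Var}(\xi)/2$. Hence $v/2\le2b/R_0$, a contradiction. ∎

*Lemma 3.* Suppose infinitely many coefficients are nonzero. Choose $i$ with $g_i\ne0$, and put $G_n=g_{i+1}+\dots+g_{i+n}$. The sequence $G_n$ converges and is not eventually constant, so it takes infinitely many distinct values.

The function $F(s)=\mathbb Ee^{sr_i}$ is entire, and $F(0)=1$. By (4) and independence, for every $n$,
$$F(s)=\chi(g_is+G_n)\;\mathbb Ee^{sr_i^\circ+r^\circ_{i+1}+\dots+r^\circ_{i+n}}.$$
Let $z$ be a zero of $\chi$, given by Lemma 2. Then $F$ vanishes at every point $(z-G_n)/g_i$. These points form an infinite bounded set, so $F\equiv0$ by the identity theorem. This is a contradiction. ∎

## Appendix C: Proof of Theorem 1

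Each $\xi_\ell(\theta)$ takes values in an interval of length $2b$, because it is an independent summand of a variable with values in $[-b,b]$.

We prove a claim that covers both parts. Fix $k$, $w\in\mathbb R^N$, $\kappa>0$ and $\theta'\in\Theta$. Put $\check y_i(\theta)=y_i(\theta)-y_i(\theta')$, and suppose that

$$\kappa\big(\check y_{k,i}(\theta)-w^{\mathsf T}\check y_{i-1}(\theta)\big)\tag{10}$$

is calibrated for every $\theta$. The claim is that $c=\rho a_k-w$ is zero.

For $\ell\in\mathcal P$, some difference $\xi_\ell(\theta)-\xi_\ell(\theta')$ is non-constant. Otherwise, since $\xi_\ell(\theta^\star)=0$, the whole vector $\xi_\ell$ would be constant. By (6), this difference enters (10) at time $t+1$ with coefficient $\kappa\rho^t[A^tc]_\ell$, and it is independent of the remainder. The coefficients are summable because $\|A^tc\|_1\le\|c\|_1$.

Lemma 3 gives $t_0$ such that $[A^tc]_\ell=0$ for all $t\ge t_0$ and all $\ell\in\mathcal P$. Thus $A^{t_0}c$ is orthogonal to the spanning family in Assumption 3, so $A^{t_0}c=0$. Invertibility gives $c=0$, proving the claim.

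For (i), take $\kappa=1$ and $\theta'=\theta^\star$. The choice $w=\rho a_k$ does give a calibrated residual, by (3).

For (ii), let the rival have parameters $A',\delta',\theta'$. Its evidence is the function (10) of its public beliefs, with $\kappa=\delta/\delta'$ and $w=(1-\delta')a'_k$. This evidence is calibrated, and calibration depends only on the law of the beliefs. The claim gives $(1-\delta')a'_k=\rho a_k$ for every $k$. Summing entries yields $\delta'=\delta$, and hence $A'=A$.

The rival's evidence for $\theta^\star$ against $\theta'$ is now $-x_{k,i}(\theta')$. Applying (3) in both models gives $\mathbb E\cosh x_{k,i}(\theta')=1$. Therefore $x_{k,i}(\theta')=0$ almost surely for all $k$ and $i$, and Assumption 1 forces $\theta'=\theta^\star$. Finally, $x_i=y_i-\rho A^{\mathsf T}y_{i-1}$ in both models, so the evidence has the same law. ∎

## Appendix D: Proofs of Lemma 4 and Theorem 2

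*Lemma 4.* Suppose the lemma fails. Then there is a sequence of networks, of arbitrary sizes, with choices of $k,\ell,a$ such that $Q_k(a)\to0$ and $|c_\ell|>\rho\varepsilon$, where $c=\rho(a_k-a)$. In each network, with $r_i=r_i(\rho a)$, define
$$\lambda_t=[A^tc]_\ell,\qquad F_n(s)=\mathbb Ee^{sr_1+r_2+\dots+r_{n+1}}\qquad(t,n\ge0).$$
By Lemma 2, choose $z$ with $\mathbb Ee^{z\xi_\ell}=0$ and $|z|\le4b/v$. Equation (6) gives

$$F_n(s_n)=0,\qquad s_n=\frac1{\lambda_0}\Big(z-\sum_{t=1}^n\rho^t\lambda_t\Big).\tag{11}$$

The $\ell_1$ operator norm of $I-A$ is at most $2-2\alpha<1$, and $\|c\|_1\le2$. Hence, for all $t$ and $n$,

$$\Big|\sum_{j=0}^n(-1)^j\binom nj\lambda_{t+j}\Big|=\big|[(I-A)^nA^tc]_\ell\big|\le2(2-2\alpha)^n.\tag{12}$$

We have $|\lambda_t|\le2$ and $|F_n(s)|\le e^{K(|s|+n)}$. By Montel's theorem and a diagonal argument, pass to a subsequence along which $z$ and every $\lambda_t$ converge, and every $F_n$ converges locally uniformly. Use the same symbols for the limits. They satisfy (11), (12), $F_0(0)=1$ and $|\lambda_0|\ge\rho\varepsilon$.

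Since $Q_k(a)\to0$, the limits satisfy $F_n(1/j)=F_0(1/j)$ for all $j$. The identity theorem gives $F_n=F_0$. Thus $F_0$ vanishes along the convergent sequence $s_n$, which must be eventually constant. It follows that there is a last index $t$ with $\lambda_t\ne0$. For this $t$, (12) reads $|\lambda_t|\le2(2-2\alpha)^n$ for all $n$, a contradiction. ∎

The next lemma is a standard martingale estimate.

**Lemma 5 (Concentration).** *Under Assumptions 1 and 4, let $Z_i=H(y_{i-1},\dots,y_{i+n})$. Suppose that, on the cube with coordinates in $[-b/\delta,b/\delta]$, $H$ is bounded by one and 2-Lipschitz in the maximum norm. There is $c_0=c_0(b,\delta)>0$ such that, for $T\ge\max(n,1)$ and $\eta>0$,*
$$\mathbb P\Big(\Big|\frac1T\sum_{i=1}^TZ_i-\mathbb EZ_1\Big|>\eta\Big)\le2\exp\Big(-\frac{c_0T\eta^2}{(n+\tau)^2}\Big).$$

*Proof.* Put $\vartheta_j=\|\mathbb E[Z_{j+1}|\mathcal F_0]-\mathbb EZ_1\|_\infty$, so that $\vartheta_0\le2$. For $j\ge1$, let $j'=\lceil j/2\rceil$. Deleting all evidence before time $j'$ from (2) changes $Z_{j+1}$ by at most $2b\rho^{j'}/\delta$. Therefore $\vartheta_j\le\phi(j')+4b\rho^{j'}/\delta$, and
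$$V:=\sum_{j\ge0}\vartheta_j\le2\tau+8b/\delta^2.$$

Let $S=\sum_{i=1}^TZ_i$. Then $|\mathbb E[S|\mathcal F_0]-\mathbb ES|\le V$. Consider the increment $\mathbb E[S|\mathcal F_t]-\mathbb E[S|\mathcal F_{t-1}]$ for $1\le t\le T+n$. Terms with $i<t-n$ contribute zero. Those with $t-n\le i\le t$ contribute at most $2(n+1)$ in total, and those with $i>t$ at most $2V$.

Thus $S-\mathbb ES$ is a sum of at most $3T$ martingale differences bounded by $2(n+1)+2V$. The Azuma–Hoeffding inequality gives the result. ∎

*Theorem 2, upper bound.* The derivative bound after (7) and stationarity imply

$$|Q_k(a)-Q_k(a')|\le\mathbb E|(a-a')^{\mathsf T}y_0|.\tag{13}$$

We use Maurey's sampling argument [18]. Let $a'$ be the empirical distribution of $m$ independent draws from $a_k$. For each fixed $y_0$, the mean of $|(a'-a_k)^{\mathsf T}y_0|$ over the draws is at most $b/(\delta\sqrt m)$. Since $Q_k(a_k)=0$, some $a'\in\mathcal G_m$ has $Q_k(a')\le b/(\delta\sqrt m)$.

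Each function (7) satisfies the hypotheses of Lemma 5, and $|\mathcal G_m|\le N^m$. Once $T/\log N$ is large enough, we have $T\ge m\ge\tau$ and $T\ge(m/2)^5\log N$. The probability that any time average used in step 1 is more than $m^{-1/2}$ from its mean is then at most
$$2m^2N^{m+1}e^{-c_0T/(4m^3)}\le N^{3m+2-c_0m^2/128}.$$
This is at most $2^{-m}$ when $m$ is large, uniformly in $N\ge2$.

The terms omitted from $\widehat Q_k$ total at most $2^{-m}$. Outside the exceptional event, $|\widehat Q_k-Q_k|\le2/\sqrt m$ on $\mathcal G_m$, and therefore

$$\max_kQ_k(\widehat a_k)\le\frac{4+b/\delta}{\sqrt m}.\tag{14}$$

This derivation did not use the self-weights. Now choose $C$ so large that the preceding estimates apply, $2^{-m}\le\varepsilon$, and the right side of (14) is at most the constant $\eta$ of Lemma 4. That lemma gives the upper bound.

*Lower bound.* Take two hypotheses. Let all $x_{k,i}$ be i.i.d. and uniform on an interval of length $b$, placed so that $\mathbb Ee^{x_{k,i}}=1$. The interval contains zero, so $|x_{k,i}|\le b$, and the variance is $b^2/12$. Any variable $x$ with $\mathbb Ee^x=1$ is a log-likelihood ratio: observe $x$, and define its law under $\theta$ by tilting with $e^x$.

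Let agents $1,\dots,N-1$ have self-weight one. Agent $N$ has self-weight $\alpha$ and gives weight $1-\alpha$ to an unknown $j<N$. An $\varepsilon$-accurate estimate determines $j$.

The law of the first $N-1$ belief streams does not depend on $j$. Given those streams, $(y_{N,0},\dots,y_{N,T})$ has density at most $b^{-(T+1)}$ on a cube of side $2b/\delta$. For any decision rule, the probabilities of correctly finding $j$ therefore sum over $j$ to at most $(2/\delta)^{T+1}$. The guarantee makes this sum at least $(N-1)/2$. ∎

## Appendix E: Proof of Theorem 3

*The first estimate is consistent.* If $Q_k(a)=0$, the identity theorem and stationarity show that $r_i(\rho a)$ is calibrated. Every $\xi_\ell(\theta)$ is non-constant for the fixed $\theta$, so the argument of Appendix C gives $a=a_k$. By (13), $Q_k$ is continuous on the compact simplex. Hence (14) implies $\widehat A\to A$ in probability.

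*The averaged zeros converge at rate $T^{-1/2}$.* Let $M$ be $M_0$ or $M_1$. Apply Lemma 5 to rescaled real and imaginary parts and integrate the tail bound. This gives $\mathbb E|\widehat M(s)-M(s)|=O(T^{-1/2})$, uniformly for $s$ in compact sets. By Cauchy's formula on a larger circle, $\widehat M-M$ and $\widehat M'-M'$ are $O_P(T^{-1/2})$ in supremum norm on every fixed disc.

Let $\mathcal Z$ be the finite set of zeros of $M$ in $|s|\le R$. It is nonempty by (8) and Lemma 2. Choose $R'>R$ so that $M$ has no further zeros in $|s|\le R'$. On this disc, $|M(s)|\ge c_1\operatorname{dist}(s,\mathcal Z)^{n_*}$ for some $c_1>0$, where $n_*$ is the largest multiplicity. All zeros of $\widehat M$ in the disc therefore lie within $O_P(T^{-1/(2n_*)})=o_P(1/\log T)$ of $\mathcal Z$.

Surround each $z\in\mathcal Z$, of multiplicity $n_z$, by a small fixed circle $\Gamma_z$. By Rouché's theorem, with probability tending to one it encloses exactly $n_z$ zeros of $\widehat M$. With probability tending to one, each mean formed in step 2 is then the mean of one complete such group. By the argument principle, used as in [19], that mean equals
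$$\frac1{2\pi\mathrm i\,n_z}\oint_{\Gamma_z}s\,\frac{\widehat M'(s)}{\widehat M(s)}\,ds=z+O_P(T^{-1/2}).$$
Every zero with $|z|<R$ is represented with probability tending to one. This includes the two zeros supplied by (8) and Lemma 2.

*The correct difference is selected.* All candidates in step 2 lie within $O_P(T^{-1/2})$ of a fixed finite set containing $a_{\ell k}$. At least one lies within $O_P(T^{-1/2})$ of $a_{\ell k}$ itself. Since $\widehat a_{\ell k}$ is consistent, the candidate nearest to it is $a_{\ell k}+O_P(T^{-1/2})$. Projection onto the simplex does not increase the Euclidean error, and (9) gives the statement about influences. ∎

## Appendix F: Proof of Theorem 4

Put $\beta=\rho(p-q)$ and $\Delta_i=y_{1,i}-y_{2,i}$. Then
$$\Delta_i=\beta\Delta_{i-1}+x_{1,i}-x_{2,i}.$$
Below, each "const" is chosen so that $\mathbb Ee^{x_{k,i}}=1$. Likelihoods are then defined by tilting, as in Appendix D.

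*Cases (a)–(c).* Let all variables $\xi_{j,i}$ and $\xi'_{j,i}$ be i.i.d. and symmetric. Define
$$S_i=\sum_{t\ge0}\beta^t(\xi_{1,i-1-t}-\xi_{2,i-1-t}),$$
and define $S'_i$ from $\xi'$ in the same way. With $\nu$ an independent stationary process, set
$$x_{j,i}=\xi_{j,i}+\xi'_{j,i}+\text{const}\quad(j=1,2),\qquad x_{3,i}=\xi_{3,i}+\nu_i-\tfrac\rho2S'_i+\text{const}.$$
Then $\Delta_{i-1}=S_i+S'_i$. The same beliefs solve (2) for $A'$, with $x'_1=x_1$, $x'_2=x_2$ and
$$x'_{3,i}=x_{3,i}+\tfrac\rho2\Delta_{i-1}=\xi_{3,i}+\nu_i+\tfrac\rho2S_i+\text{const}.$$
The processes $x_3$ and $x_3'$ have the same law. The signals $\xi_1,\xi_2,\xi_3$ are private in the first model, and $\xi_1',\xi_2',\xi_3$ are private in the second. This exchange of private and shared noise is a dynamic version of the ambiguity in [13].

- For (a), take random signs and $\nu=0$. Since $\beta=0$, each stream is i.i.d.
- For (b), take standard Gaussians. The spectral density $f$ of $\frac\rho2S$ is bounded. Let $\nu$ be centered Gaussian with spectral density $\max f-f$. Then $x_3$ and $x'_3$ are white and Gaussian, hence i.i.d.
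- For (c), take random signs and $\nu=0$, now with $\beta>0$.

*Case (d).* Use independent random signs $\xi_{j,i}$ and $\xi^{(t)}_{j,i}$, and let $\sigma^2=1+1/(1-\beta)$. Set
$$x_{j,i}=\xi_{j,i}+\sum_{t\ge0}\beta^{t/2}\xi^{(t)}_{j,i}+\text{const}\quad(j=1,2),$$
$$x_{3,i}=\xi_{3,i}-\frac{\rho\sigma^2}4\sum_{t\ge0}\beta^{t/2}\big(\xi^{(t)}_{1,i-1-t}-\xi^{(t)}_{2,i-1-t}\big)+\text{const}.$$
No sign occurs twice in one stream, so each stream is i.i.d. The streams are bounded and the $\xi_{j,i}$ are private. Assumptions 1–3 therefore hold.

Let $W_i=x_{3,i}+\frac\rho4\Delta_{i-1}$. For $t\ge0$,
$$\operatorname{Cov}(W_i,\ x_{1,i-1-t}-x_{2,i-1-t})=-\tfrac12\rho\sigma^2\beta^t+\tfrac12\rho\sigma^2\beta^t=0.$$
The covariances with $x_1-x_2$ at times $i$ and later vanish by independence. Also, $x_1+x_2$ is uncorrelated with $x_1-x_2$ at all lags.

The mean $m_i=(y_{1,i}+y_{2,i})/2$ and $y_{3,i}$ satisfy the stable system
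$$m_i=\rho\big((1-\omega)m_{i-1}+\omega y_{3,i-1}\big)+\tfrac12(x_{1,i}+x_{2,i}),\qquad y_{3,i}=\tfrac\rho2(m_{i-1}+y_{3,i-1})+W_i.$$
Both are therefore uncorrelated at all lags with the centered process $\Delta$. Exchanging the labels 1 and 2 only changes the sign of $\Delta$, so it preserves all first and second moments. The relabeled model has matrix $A'$.

*The rankings.* In every case $D_1=D_2$ is bounded away from zero and $D_3$ is bounded above, uniformly in $p,q,\omega$, because $\beta\le\rho<1$. The Perron vector of $A$ satisfies
$$u_3=\frac{2\omega}{1+2\omega},\qquad(1-p+q)(u_1-u_2)=\frac{u_3}2>0.$$
For small $\omega>0$, this gives $I_1>I_2>I_3$. For $A'$, the roles of agents 1 and 2 are exchanged. ∎
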